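# Misspecification Halves the Smoothness: The Limits of Generalized Bayes for Every Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a generalized Bayesian posterior can converge in a misspecified convex model when the prior is chosen as well as possible. The answer is often polynomially worse than the minimax rate. For Lipschitz densities on $[0,1]$, maximum likelihood approaches the Kullback–Leibler projection of the truth at Hellinger rate $n^{-1/3}$, whereas the best prior achieves exactly $n^{-1/4}$. For Hölder classes we find the exact rate as a function of the sample size, the learning rate $\eta$ and the amount of misspecification. At any fixed $\eta$, the best posterior behaves as if the model had half its smoothness, and the minimax rate is recovered only if $\eta$ grows polynomially in $n$. For general convex models of bounded densities we prove a converse to the information complexity bound, which identifies the best excess risk up to a logarithmic factor. It yields the same halving for Sobolev balls and for concave densities in dimension at least two. All of this happens under the strong central and witness conditions, and it settles a question of Grünwald and Mehta.

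**Keywords:** misspecification, generalized Bayes, posterior contraction, lower bounds, learning rate.

## 1. Introduction

When a standard nonparametric model is correct, a well-chosen prior makes the posterior converge at the minimax rate (Ghosal et al., 2000). When the model is wrong, the target becomes the Kullback–Leibler (KL) projection $f^*$ of the truth. The best-known failures of Bayesian inference in that situation involve nonconvex models (Grünwald and Langford, 2007; Grünwald and van Ommen, 2017), and convex models are regarded as the safe case. For them, existing theorems give a rate whenever the prior puts enough mass on densities of small excess risk (Kleijn and van der Vaart, 2006; Zhang, 2006; Grünwald and Mehta, 2020, henceforth GM).

These theorems do not say whether a prior with enough mass exists. We show that in the most classical models it does not, and that the posterior itself is then slow. This has three consequences.

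**1. The Square Root Problem.** GM's Proposition 11 transfers prior mass bounds from the well-specified to the misspecified case at the cost of a square root. They remove this cost for generalized linear models and pose its removal in general as an open problem. As an alternative, they suggest designing priors directly for the misspecified case. We show that neither can be done in general, and we characterize what the best prior achieves.

**2. Bayes versus Maximum Likelihood.** Consider densities on $[0,1]^d$ with $m>d/2$ bounded derivatives, and let the true density be within, say, one percent of its projection. The worst-case rates, both in excess risk and in squared Hellinger distance to $f^*$, are as follows.

| | model correct | model wrong |
|---|---|---|
| maximum likelihood | $n^{-2m/(2m+d)}$ | $n^{-2m/(2m+d)}$ |
| Bayes with the best prior | $n^{-2m/(2m+d)}$ | $n^{-m/(m+d)}$ |

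The lower right entry is new. It is the usual rate for smoothness $m/2$. The prior is allowed to depend on $n$ and on the amount of misspecification.

**3. The Learning Rate.** The usual remedy for misspecification is to raise the likelihood to a power $\eta<1$. Here the opposite is needed. In the example above, some prior attains the minimax rate if and only if $\eta\gtrsim n^{d/(2m+d)}$.

### 1.1 Overview and Main Insights

Section 2 fixes the setting, and Section 6 discusses related work. The longer proofs are in the appendices.

**Section 3: The Cap Complexity; a Converse to Zhang's Bound.** We define a complexity $\mathcal C_\rho(\epsilon)$ that measures how much mass a single prior can give to all sets of $\epsilon$-optimal densities. Theorem 3 shows that the best excess risk over all priors and all $\eta\le1$ solves $\mathcal C_\rho(\epsilon)\approx n\epsilon$.

**Section 4: Models That Pay the Full Price.** In a correct model this is Le Cam's equation, which involves the entropy at radius $\sqrt\epsilon$. Under misspecification the radius can drop to $\epsilon$. This happens for balls in every Banach space of nontrivial type (Theorem 4) and for multivariate concave densities (Theorem 5).

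**Section 5: Exact Rates for Hölder Classes.** Theorem 7 gives the rate without logarithmic factors, also for $\eta>1$, and also in Hellinger distance. Theorem 8 shows that the bad distribution need not depend on $n$. Theorem 9 covers the predictive density and data-dependent learning rates.

**The Picture that Emerges.** If $f^*$ lies on the boundary of the model, the excess risk has a linear term as well as a quadratic one. The nearly optimal densities then form a thin cap instead of a ball. Optimization finds the right cap at no extra statistical cost. A prior must spread its mass over all caps in advance, and there are far more caps than balls.

**What we do not cover.** Our priors are supported on the model, as in GM, and our lower bounds concern the worst true distribution. We treat only bounded likelihood ratios. This strengthens the lower bounds but limits the scope of the characterization in Theorem 3.

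## 2. Setting, Preliminaries, Global Assumptions

Let $(\mathcal Z,\mu)$ be a standard probability space. Integrals are with respect to $\mu$, and $\|\cdot\|$ and $\|\cdot\|_1$ are the $L_2(\mu)$ and $L_1(\mu)$ norms. The constants $c,C>0$ may change from line to line. They are universal in Sections 2 and 3. Later they may depend on the model, and on $\rho$ when $\rho$ is said to be fixed.

**Assumptions on Models.** A model $\mathcal F$ is a convex, $L_2$-compact set of probability densities with values in $[1/2,3/2]$. On such a set, Hellinger distance and $\|\cdot\|$ are equivalent. We write $N_2(\delta)$ and $N_1(\delta)$ for the covering numbers of $\mathcal F$ in the two norms, with centers in $\mathcal F$.

**Assumptions on Distributions.** The data $Z_1,\dots,Z_n$ are i.i.d. from $P$, which has density $p$. The projection $f^*$ minimizes $\mathbf E_P[-\log f]$ over $\mathcal F$. The excess loss and the excess risk are
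$$L_f=\log(f^*/f),\qquad R_P(f)=\mathbf E_P L_f .$$
For $0\le\rho\le1/2$, let $\mathcal P_\rho$ be the set of all $P$ with $|p/f^*-1|\le\rho$. Thus $\mathcal P_0$ is the model itself.

**Generalized Bayesian Estimators.** A prior $\Pi$ is any Borel probability measure on $\mathcal F$. For $\eta>0$, the posterior $\Pi_n$ has $\Pi$-density proportional to $\prod_{i\le n}f(Z_i)^\eta$. We study
$$B_{n,\eta}(\rho)=\inf_\Pi\sup_{P\in\mathcal P_\rho}\mathbf E_P\,\mathbf E_{f\sim\Pi_n}R_P(f).$$
The quantity $B^{\rm H}_{n,\eta}(\rho)$ is defined in the same way, with $\|f-f^*\|^2$ in place of $R_P(f)$.

We say that a bounded function $s$ *supports* $\mathcal F$ at $g\in\mathcal F$ if $\int sf\le\int sg$ for all $f\in\mathcal F$.

**Lemma 1.** *(i) For $P\in\mathcal P_\rho$, define the slack $S_P(f)=1-\mathbf E_P[f/f^*]$. It is affine in $f$, and*
$$0\le S_P(f)\le\rho\|f-f^*\|_1,\qquad R_P(f)-S_P(f)\asymp\|f-f^*\|^2 .$$
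*(ii) Suppose that $s$ supports $\mathcal F$ at $g$ and $\|s\|_\infty\le\rho/2$. Then the distribution $P[g,s]$ with density $g\,(1+s-\int sg)$ lies in $\mathcal P_\rho$. Its projection is $g$ and its slack is $\int s(g-f)$.*

**Proof.** The slack is the derivative of $R_P$ at $f^*$ in the direction $f-f^*$, so it is nonnegative. It equals $\int(p/f^*-1)(f^*-f)$, which gives the upper bound. Moreover $R_P(f)-S_P(f)=\mathbf E_P[x-1-\log x]$ with $x=f/f^*\in[1/3,3]$, and $1/4\le p\le9/4$. This proves (i). For (ii), the same identities with $g$ in place of $f^*$ give $\mathbf E_P\log(g/f)\ge\int s(g-f)\ge0$. ∎

The inequality $S_P\ge0$, due to Li (1999), is GM's strong central condition with $\bar\eta=1$. Since $|L_f|\le\log3$, their $(u,c)$-witness condition holds with $u=\log3$ and $c=1$. All our problems thus belong to the easiest class in their theory.

## 3. The Cap Complexity

### 3.1 Definition and Main Result

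**Definition 2 (Cap Complexity).**
$$\mathcal C_\rho(\epsilon)=\inf_\Pi\sup_{P\in\mathcal P_\rho}\log\frac1{\Pi\{f:R_P(f)\le\epsilon\}} .$$

Well-separated members of $\mathcal F$ have disjoint KL neighborhoods, and $R_P(f)\le\frac92\|f-f^*\|_1$. Using uniform priors on nets for the upper bounds, we get
$$\log N_2(C\sqrt\epsilon)\le\mathcal C_0(\epsilon)\le\log N_2(c\sqrt\epsilon),\qquad \mathcal C_0(\epsilon)\le\mathcal C_\rho(\epsilon)\le\log N_1(c\epsilon). \tag{1}$$

**Theorem 3.** *For every model, every $\rho\in[0,1/2]$, $n\ge2$ and $\epsilon\ge1/n$:*

*(a) $B_{n,1/2}(\rho)\le C\,(\epsilon+\mathcal C_\rho(\epsilon)/n)$.*

*(b) If $B_{n,\eta}(\rho)<\epsilon$ for some $\eta\in(0,1]$, then $\mathcal C_\rho(2\epsilon)\le Cn\epsilon\log n$.*

*Consequently, with $\epsilon_n=\inf_{\epsilon>0}\{\epsilon+(1+\mathcal C_\rho(\epsilon))/n\}$,*
$$\frac{c\,\epsilon_n}{\log n}\ \le\ \inf_{0<\eta\le1}B_{n,\eta}(\rho)+\frac1n\ \le\ C\epsilon_n .$$

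Part (a) is known. GM's Theorem 14 and Proposition 6, which build on Zhang (2006), give in our setting, for $\eta<1$,
$$\mathbf E_P\mathbf E_{\Pi_n}R_P\le\frac{1+\eta\log3}{1-\eta}\Big(\epsilon+\frac1{n\eta}\log\frac1{\Pi\{R_P\le\epsilon\}}\Big).$$

Part (b) says that if some prior performs well at one sample size, for whatever reason, then another prior satisfies the prior mass condition at nearly the same rate. Its proof moves the true distribution along the segment from $f^*$ to $P$. The derivative of the expected log marginal likelihood along this segment is controlled by the excess risk of the posterior.

### 3.2 An Example Without Loss

**Example 1 (Mixtures).** Let $\mathcal F$ be the convex hull of $g_1,\dots,g_M$, and write $f^*=\sum w_ig_i$. The slack is affine, nonnegative and zero at $f^*$, so it vanishes at every $g_i$ with $w_i>0$. An average of $k$ components drawn from $w$ therefore has zero slack, and its expected squared distance to $f^*$ is at most $1/k$. Hence $\mathcal C_\rho(\epsilon)\le\lceil C/\epsilon\rceil\log M$. The well-specified bound $\sqrt{(\log M)/n}$ thus survives misspecification. □

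## 4. Models That Pay the Full Price

In Example 1 a few vertices generate every face of the model. We now give two kinds of model for which, in contrast, the last inequality in (1) is essentially an equality.

### 4.1 Norm Constraints

A Banach space has *type* $r\in(1,2]$ if there is a $T$ such that $\mathbf E\|\sum\sigma_ix_i\|^r\le T^r\sum\|x_i\|^r$ for all finite families $(x_i)$ and independent random signs $\sigma_i$. Hilbert spaces and all subspaces of $L_r$, $1<r<\infty$, have some such type.

**Theorem 4.** *Let $\mathcal F=f_0+K$ be a model, where $K$ is the closed unit ball of a separable Banach space $X$ of type $r>1$. Then for $0<\epsilon\le\rho/6$,*
$$\log N_1(30\epsilon/\rho)\le C_X\,\big(1+\mathcal C_\rho(\epsilon)\big)\log(\rho/\epsilon).$$

**Example 2 (Sobolev Balls).** Let $\mathcal F$ consist of the densities $f$ on $[0,1]^d$ with $\|f-1\|_{W^{\alpha,r}}\le c$, where $1<r<\infty$, $\alpha>d/r$, and $c$ is small. Both $\log N_1(\delta)$ and $\log N_2(\delta)$ are of order $\delta^{-d/\alpha}$ (Edmunds and Triebel, 1996). Up to logarithmic factors, the best excess risk over all priors and all $\eta\le1$ is therefore $n^{-2\alpha/(2\alpha+d)}$ if $\rho=0$, and $n^{-\alpha/(\alpha+d)}$ for every fixed $\rho>0$. □

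### 4.2 Shape Constraints

The loss is not an artifact of fixing the radius of a smoothness ball.

**Theorem 5.** *Let $d\ge2$, and let $\mathcal F$ consist of the concave densities on $(0,1)^d$ with values in $[1/2,3/2]$. For fixed $\rho>0$ we have $\mathcal C_\rho(\epsilon)\asymp\epsilon^{-d/2}$ as $\epsilon\to0$. Hence, for large $n$,*
$$c\,(n\log n)^{-2/(d+2)}\le\inf_{0<\eta\le1}B_{n,\eta}(\rho)\le C\,n^{-2/(d+2)} .$$

The well-specified rate is $n^{-4/(d+4)}$. For $d=2,3$, maximum likelihood retains it under misspecification, by Lemma 6 below and the bracketing entropy bound $C\delta^{-d/2}$ of Gao and Wellner (2017).

The proof uses a rigidity that is absent in one dimension. A concave function that is nearly affine on the cells of a hexagonal tiling cannot concentrate its curvature on a few long creases.

## 5. Exact Rates for Hölder Classes

### 5.1 Definitions and Main Result

We first record a standard fact about empirical processes; compare Patilea (2001). Let $\mathbb P_n$ be the empirical measure, and put
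$$\Omega(t)=\sup\{|(\mathbb P_n-P)\log(f/g)|:\ f,g\in\mathcal F,\ \|f-g\|^2\le t\}.$$

**Lemma 6.** *Suppose that the $L_2(\mu)$ bracketing entropy of $\mathcal F$ at radius $\delta$ is at most $C\delta^{-q}$, where $q<2$. Let $\tau_n=n^{-2/(2+q)}$. For every $\kappa>0$ there is a $C_\kappa$ such that, for all $P\in\mathcal P_{1/2}$ and $t\ge C_\kappa\tau_n$,*
$$\Pr(\Omega(t)>\kappa t)\le e^{-nt/C_\kappa}.$$
*Moreover, $\mathbf E_P\sup_f[R_P(f)-2\mathbb P_nL_f]\le C\tau_n$. In particular, the maximum likelihood estimator has expected excess risk at most $C\tau_n$.*

Fix an integer $m>d/2$. For the rest of this section the model is the Hölder class
$$\mathcal H=\{\text{densities } f\text{ on }[0,1]^d:\ \tfrac12\le f\le\tfrac32,\ \ \|D^kf\|_\infty\le1\text{ for }1\le|k|\le m\},$$
with derivatives in the weak sense. For $m=d=1$ these are exactly the 1-Lipschitz densities.

Lemma 6 applies with $q=d/m$ (van der Vaart and Wellner, 1996, Corollary 2.7.2), so $\tau_n=n^{-2m/(2m+d)}$. No estimator has smaller worst-case squared $L_2$ risk, up to constants, even on $\mathcal P_0$ (Yang and Barron, 1999). So $\tau_n$ is the minimax rate for every $\rho$. Define
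$$\lambda=\rho^{d/(m+d)}\,(n\eta)^{-m/(m+d)} .$$

**Theorem 7.** *There is a $C$ such that, for all $n\ge1$, all $\eta>0$ and all $\rho$ with $C(n\eta)^{-m/(2m+d)}\le\rho\le1/2$,*
$$B^{\rm H}_{n,\eta}(\rho)\ \asymp\ B_{n,\eta}(\rho)\ \asymp\ \tau_n+\lambda .$$
*All constants depend only on $m$ and $d$.*

For $\eta=1$, the term $\lambda$ dominates exactly when $\rho\gg\sqrt{\tau_n}$. Standard Bayes thus ceases to be minimax as soon as the misspecification exceeds the estimation error. The minimax rate is attainable if and only if $\eta\gtrsim(\rho/\sqrt{\tau_n})^{d/m}$.

Here is the idea of the lower bound for $m=d=1$. We compare two distributions. The first is a smooth wave $1+g$ inside the model. The second has a smooth part that points even more strongly toward $g$, plus an oscillation with random signs at a fine scale $h$. Its projection spends all available slope on following the oscillation, so it is nearly flat.

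Following the oscillation gains about $\rho h$ per observation but costs about $1/h$ nats of prior mass. If $n\eta\rho h\ll1/h$, the posterior cannot afford this and reacts only to the smooth part. It must therefore be wrong under one of the two distributions. The wave can have squared amplitude of order $\rho h$, which at the critical $h$ equals $\lambda$.

### 5.2 Fixed Distributions, Predictive Densities and Learned $\eta$

**Theorem 8.** *Fix $\rho>0$ and any sequence of priors on $\mathcal H$. Let $n\eta_n\to\infty$ and $\eta_n=o(n^{d/(2m+d)})$. For every positive sequence $\delta_n=o\big((n\eta_n)^{-m/(2m+2d)}\big)$ there is a single $P\in\mathcal P_\rho$ with*
$$\liminf_{n\to\infty}\ \mathbf E_P\,\Pi_n\{f:\|f-f^*\|\le\delta_n\}=0 .$$

**Theorem 9.** *Fix $\rho>0$. There is a $c>0$ such that, for all large $n$ and every prior on $\mathcal H$, some $P\in\mathcal P_\rho$ satisfies*
$$\Pr\Big(R_P\big(\mathbf E_{f\sim\Pi_n}f\big)\ge c\,n^{-m/(m+d)}\ \text{ for all }\eta\in(0,1]\Big)\ge1-e^{-cn^{d/(m+d)}} .$$

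The excess risk therefore cannot be repaired by using the predictive density, or by selecting $\eta\le1$ from the data as SafeBayes does (Grünwald, 2012).

## 6. Discussion & Open Questions

**Earlier Evidence.** The exponent $m/(m+d)$ has appeared in analyses of particular procedures. Rakhlin et al. (2017, Section 6) observe that, in misspecified regression, aggregating the points of a net leads to the balance $n\epsilon\asymp\log N(\epsilon)$. They avoid it by optimizing within cells. Cesa-Bianchi and Lugosi (2001) point out a related weakness of mixtures for individual sequences. These are the closest precursors of our results. They leave open whether a better prior removes the loss, as it does in Example 1.

Ryabko (2016) does treat all priors. He constructs a class of dependent processes on which every Bayes mixture has linear regret. To our knowledge, no such separation was known for a standard convex i.i.d. density model, nor for contraction to the KL projection. In finite dimension, thin caps appear as a second scale $1/n$ in the limiting posterior (see Brunel, 2026, for a recent treatment).

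**Related Complexity Measures.** Definition 2 has the same form as the representation dimension in private learning (Beimel et al., 2013) and the fractional covering number of Chen et al. (2024). Posterior sampling is differentially private for bounded losses (Wang et al., 2015), and our proof of Theorem 9 resembles the packing arguments of that field. Privacy alone would bound the cap complexity only by a multiple of $n$. Theorem 3 gains the crucial factor $\epsilon$.

**Cold Posteriors.** Learning rates above one sometimes improve predictions in practice (Wenzel et al., 2020). Theorem 7 gives a setting in which they are necessary whatever the prior. We do not claim that it explains those experiments.

**Open Questions.** Can a prior supported outside the model give optimal contraction to $f^*$ at $\eta=1$? Is there an analogue of Theorem 3 for Hellinger distance, or for unbounded losses under the witness condition?

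## References

A. Beimel, K. Nissim and U. Stemmer. Characterizing the sample complexity of private learners. *ITCS*, 2013.

O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*, 334, 2002.

V.-E. Brunel. Bernstein–von Mises theorem for log-concave posteriors. arXiv:2602.10256, 2026.

O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

N. Cesa-Bianchi and G. Lugosi. Worst-case bounds for the logarithmic loss of predictors. *Machine Learning*, 43, 2001.

F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin and Y. Xu. Assouad, Fano, and Le Cam with interaction. *NeurIPS*, 2024.

D. Edmunds and H. Triebel. *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge, 1996.

F. Gao and J. Wellner. Entropy of convex functions on $\mathbb R^d$. *Constr. Approx.*, 46, 2017.

A. Gelman and X.-L. Meng. Simulating normalizing constants. *Statist. Sci.*, 13, 1998.

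S. Ghosal, J. Ghosh and A. van der Vaart. Convergence rates of posterior distributions. *Ann. Statist.*, 28, 2000.

P. Grünwald. The safe Bayesian. *ALT*, 2012.

P. Grünwald and J. Langford. Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning*, 66, 2007.

P. Grünwald and N. Mehta. Fast rates for general unbounded loss functions: from ERM to generalized Bayes. *JMLR*, 21, 2020. arXiv:1605.00252.

P. Grünwald and T. van Ommen. Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. *Bayesian Anal.*, 12, 2017.

A. Guntuboyina and B. Sen. Covering numbers for convex functions. *IEEE Trans. Inf. Theory*, 59, 2013.

C. Gutiérrez. *The Monge–Ampère Equation*. Birkhäuser, 2001.

B. Kleijn and A. van der Vaart. Misspecification in infinite-dimensional Bayesian statistics. *Ann. Statist.*, 34, 2006.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

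Q. Li. *Estimation of Mixture Models*. PhD thesis, Yale, 1999.

M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inf. Theory*, 69, 2023.

V. Patilea. Convex models, MLE and misspecification. *Ann. Statist.*, 29, 2001.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

A. Rakhlin, K. Sridharan and A. Tsybakov. Empirical entropy, minimax regret and minimax risk. *Bernoulli*, 23, 2017.

D. Ryabko. Things Bayes can't do. arXiv:1610.08239, 2016.

A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

Y.-X. Wang, S. Fienberg and A. Smola. Privacy for free. *ICML*, 2015.

F. Wenzel et al. How good is the Bayes posterior in deep neural networks really? *ICML*, 2020.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 27, 1999.

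T. Zhang. From $\varepsilon$-entropy to KL-entropy. *Ann. Statist.*, 34, 2006.

## Appendix A. Proofs for Section 3

We prove Theorem 3(b). Since $R_P\le\log3$, we may assume $\epsilon\le1$. Write $P_g$ for the distribution with density $g\in\mathcal F$. We use the bounds
$$\|f-f^*\|^2\le C_0R_P(f),\qquad |L_f|\le2|f-f^*|,\qquad \mathrm{KL}(g\|f)\le2\|g-f\|^2 .$$
Fix a prior $\Pi$ whose worst-case risk is below $\epsilon$. Since $d\Pi_{n-1}/d\Pi_n\le3$, every $P\in\mathcal P_\rho$ satisfies
$$\mathbf E_P\mathbf E_{\Pi_n}R_P\le\epsilon,\qquad \mathbf E_P\mathbf E_{\Pi_{n-1}}R_P\le3\epsilon. \tag{2}$$

**Step 1: A small net.** This step is standard (Yang and Barron, 1999; Neykov, 2023). Let $\delta^2=16C_0\epsilon$. Suppose that $M$ points of $\mathcal F$ are $\delta$-separated and lie in a ball of radius $2\delta$. By (2), a draw from $\Pi_n$ identifies which of them generated the data with probability at least $3/4$. Fano's inequality gives $\log M\le Cn\epsilon$.

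Now let $t\ge\delta$. Contracting a ball toward its center and using convexity, we get the same bound for $t$-separated points in a ball of radius $2t$ centered in $\mathcal F$. Iterating over dyadic $t$ yields
$$\log N_2(\delta)\le Cn\epsilon\log n. \tag{3}$$

**Step 2: Integrating along a path.** Fix $P\in\mathcal P_\rho$ and a point $g$ of an optimal $\delta$-net with $\|g-f^*\|\le\delta$. From now on, $L_f$ refers to this $f^*$. Put
$$W(z^n)=\mathbf E_{f\sim\Pi}\,e^{-\eta\sum_iL_f(z_i)},\qquad F(Q)=-\mathbf E_{Z^n\sim Q^n}\log W(Z^n).$$
We differentiate $F$ along segments, in the spirit of path sampling (Gelman and Meng, 1998). For $Q_t=(1-t)Q_0+tQ_1$, the symmetry of $W$ gives
$$\frac d{dt}F(Q_t)=n\,\mathbf E_{Z^{n-1}\sim Q_t^{n-1}}\int M\,d(Q_1-Q_0),\qquad M(z)=-\log\mathbf E_{\Pi_{n-1}}e^{-\eta L_f(z)} .$$

First take $Q_0=P_{f^*}$ and $Q_1=P$. Then $Q_t\in\mathcal P_\rho$ has projection $f^*$, and $R_{Q_t}\ge tR_P$. By Jensen's inequality,
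$$\int M\,dP\le\eta\,\mathbf E_{\Pi_{n-1}}R_P,\qquad \int M\,dP_{f^*}\ge-\log\mathbf E_{\Pi_{n-1}}\int f^\eta(f^*)^{1-\eta}\ge0 .$$
By (2) applied to $Q_t$, the derivative is at most $n\min(3\epsilon/t,\log3)$. Its integral over $[0,1]$ is at most $Cn\epsilon\log n$.

Next take $Q_0=P_g$ and $Q_1=P_{f^*}$, so that every $Q_t$ is in the model. We have $|\log x|\le3|x-1|$ on $[1/3,3]$ and $|x^\eta-1|\le|x-1|$. Hence $|M|\le6\,\mathbf E_{\Pi_{n-1}}|f-f^*|$. By Cauchy–Schwarz and (2), the derivative is at most $6n\delta(\delta+\sqrt{3C_0\epsilon})\le Cn\epsilon$. Together,
$$F(P)-F(P_g)\le Cn\epsilon\log n. \tag{4}$$

**Step 3: A new prior.** Let $Z^n\sim P^n$ and $Y^n\sim P_g^n$ be independent, with posteriors $\Pi_n$ and $\Pi_n'$. By exchangeability,
$$\mathbf E\,\mathrm{KL}(\Pi_n\|\Pi_n')=n\eta\,\mathbf E\,\mathbf E_{\Pi_n}\mathbf E_{P_g}L_f\ -\ n\eta\,\mathbf E\,\mathbf E_{\Pi_n}L_f(Z_n)\ +\ F(P)-F(P_g).$$
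The first term is at most $Cn\epsilon$, because $\mathbf E_{P_g}L_f\le\mathrm{KL}(g\|f)\le4\delta^2+4C_0R_P(f)$.

For the second term, tilt $\Pi_{n-1}$ by $e^{-tL_f(Z_n)}$, $0\le t\le\eta$. The tilted measure has density at most 3 relative to $\Pi_{n-1}$. The derivative in $t$ of the tilted mean of $-L_f(Z_n)$ is the tilted variance. Therefore
$$-\mathbf E_{\Pi_n}L_f(Z_n)\le-\mathbf E_{\Pi_{n-1}}L_f(Z_n)+3\,\mathbf E_{\Pi_{n-1}}L_f(Z_n)^2 .$$
Since $\mathbf E_PL_f\ge0$ and $\mathbf E_PL_f^2\le9C_0R_P(f)$, the right side has expectation at most $C\epsilon$.

Let $\bar\Pi_Q=\mathbf E_Q\Pi_n$ be the averaged posterior, whose use as a prior goes back to Catoni (2007). By (4) and the joint convexity of KL divergence,
$$\mathrm{KL}(\bar\Pi_P\|\bar\Pi_{P_g})\le Cn\epsilon\log n .$$
The set $A=\{R_P\le2\epsilon\}$ has $\bar\Pi_P(A)\ge1/2$ by (2). The data processing inequality then gives $\log(1/\bar\Pi_{P_g}(A))\le Cn\epsilon\log n$. By (3), the uniform mixture of the $\bar\Pi_{P_g}$ over the net satisfies a bound of the same order. This mixture does not depend on $P$, which proves (b). ∎

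## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 4

Let $a>\mathcal C_\rho(\epsilon)$, and choose $\Pi$ with $\Pi\{R_P\le\epsilon\}\ge e^{-a}$ for all $P\in\mathcal P_\rho$. Let $\mathcal G$ be the convex set of means of probability measures $Q\le e^a\Pi$.

Any $s$ with $\|s\|_\infty\le\rho/2$ supports $\mathcal F$ at some $g$. Condition $\Pi$ on $\{R_{P[g,s]}\le\epsilon\}$. By Lemma 1, the mean $\bar f\in\mathcal G$ of this conditional distribution satisfies $\int s\bar f\ge\max_{f\in\mathcal F}\int sf-\epsilon$. By the Hahn–Banach theorem, every $f\in\mathcal F$ is therefore within $L_1$-distance $\delta=3\epsilon/\rho$ of the mean of some $Q_f\le e^a\Pi$.

We now use Maurey's sampling argument (Pisier, 1981). The average of $k$ independent draws from $Q_f$ has expected $X$-distance at most $4Tk^{1/r-1}$ from its mean (Ledoux and Talagrand, 1991, Proposition 9.11). Choose $k=k(X)$ so that this is at most $1/8$.

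Let $\nu$ be the law of the average of $k$ draws from $\Pi$. Let $U=\frac14K+\delta B_1$, where $B_1$ is the unit ball of $L_1$. Since $Q_f^k\le e^{ka}\Pi^k$, Markov's inequality gives $\nu(f+U)\ge\frac12e^{-ka}$ for every $f\in\mathcal F$.

A maximal disjoint family of these translates thus has at most $2e^{ka}$ members. So there is a set $S$ of at most that size with
$$K\subset S+\tfrac12K+2\delta B_1 .$$
Iterating $j$ times covers $K$ by $(2e^{ka})^j$ translates of $2^{-j}K+4\delta B_1$. As $K\subset B_1$, for $j=\lceil\log_2(1/\delta)\rceil$ these lie in $L_1$-balls of radius $5\delta$. Moving the centers into the model doubles the radius. ∎

### B.2 Proof of Theorem 5

The upper bound follows from (1) and $\log N_1(\delta)\le C\delta^{-d/2}$ (Guntuboyina and Sen, 2013). Given Theorem 3, it remains to bound $\mathcal C_\rho$ from below.

Let $\Lambda$ be the triangular lattice in $\mathbb R^2$ with unit spacing, and let $H$ be its closed Voronoi hexagon at the origin. The edges of the hexagonal tiling contain no unit segment. By compactness, there is a $\theta\in(0,1)$ such that every closed unit segment meets the open set $O=\Lambda+\theta\operatorname{int}H$.

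For a convex function $\varphi$ of two variables, $\Delta\varphi$ is a measure. So is $\mathrm{MA}_\varphi(S)$, the area of the set of subgradients at points of $S$. Both are weakly continuous under locally uniform convergence (Gutiérrez, 2001, Chapter 1). Let $\mathbb D$ be the open disc of radius 3 about the origin.

**Lemma 10 (Rigidity).** *For every $K$ there is a $c_K>0$ with the following property. If $\varphi$ is convex on $\mathbb D$, $\Delta\varphi(H)=1$ and $\Delta\varphi(\mathbb D)\le K$, then $\Delta\varphi(O\cap\mathbb D)\ge c_K$ or $\mathrm{MA}_\varphi(\mathbb D)\ge c_K$.*

**Proof.** Suppose not, and take a sequence along which both quantities tend to zero. After subtracting affine functions, each member is nonnegative and vanishes at $0$. Its mean $M(t)$ over the circle of radius $t$ is convex in $t$, so $M(t)\le tM'(t-)\le K/2\pi$. The sequence is thus bounded in $L_1(\mathbb D)$, and a subsequence converges locally uniformly. The limit $\varphi$ is convex, with
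$$\Delta\varphi(H)\ge1,\qquad\Delta\varphi(O\cap\mathbb D)=0,\qquad\mathrm{MA}_\varphi(\mathbb D)=0 .$$

Take $x\in H$ in the support of $\Delta\varphi$. Subtract an affine function so that $\varphi\ge0=\varphi(x)$. Let $B$ be the closed disc of radius 2, and let $\Gamma=B\cap\{\varphi=0\}$.

We claim that $x\in\operatorname{conv}(\Gamma\cap\partial B)$. Otherwise some affine function $l$ is positive at $x$ and negative on $\Gamma\cap\partial B$. For small $t>0$, the function $\varphi-tl$ is positive on $\partial B$ and negative at $x$. All its small linear perturbations then have interior minima, contradicting $\mathrm{MA}_\varphi=0$.

Since $x$ is not interior to $\Gamma$, there is a line supporting $\Gamma$ at $x$. By the claim, the whole chord of $B$ on this line lies in $\Gamma$. This chord has length greater than 3, so it meets $O$ at a point interior to $B$. Near that point $\varphi$ is convex and harmonic, hence affine. Being nonnegative and zero at the point, it vanishes nearby. So $\Gamma$ has points on both sides of the line, a contradiction. ∎

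**Step 1: A random distribution.** Let $h$ be small, and let $x_j$ enumerate $h(\Lambda\times\mathbb Z^{d-2})$. The Voronoi cells are $V_j=x_j+hV$, where $V=H\times[-\frac12,\frac12]^{d-2}$. Fix $\theta'\in(\theta,1)$, and put
$$a=1-\theta',\qquad\theta''=1+\frac a{4d},\qquad f_0(x)=1-\frac{|x|^2-d/3}{4d}.$$
For independent uniform $\sigma_j\in\{0,1\}$, define
$$f_\sigma(x)=f_0(x)+\frac1{4d}\min_j\big(|x-x_j|^2-ah^2\sigma_j\big)+b_\sigma,$$
where $b_\sigma$ makes the integral equal to one. This is a minimum of affine functions, and it is uniformly within $Ch^2$ of $f_0$. So $f_\sigma\in\mathcal F$.

Let $E_j$ be the event that $\sigma_j=1$ and $\sigma_i=0$ whenever $0<|x_i-x_j|\le2\sqrt d\,h$. For $x\in x_j+thV$ we have
$$|x-x_i|^2-|x-x_j|^2\ge(1-t)|x_i-x_j|^2 .$$
The left side is also nonnegative if $t\le2$ and $|x_i-x_j|>2\sqrt d\,h$. It follows that $f_\sigma$ is always affine on $x_j+\theta'hV$, and that on $E_j$ it is affine on $x_j+\theta''hV$.

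Choose smooth functions $\chi\ge\mathbf 1_{\theta V}$ and $\chi'\ge\mathbf 1_V$, supported in the interiors of $\theta'V$ and $\theta''V$ respectively. Let $\chi_j,\chi_j'$ be their copies scaled by $h$ and centered at $x_j$. With $J=\{j:x_j\in[\frac18,\frac78]^d\}$, put
$$\Phi_\sigma=\sum_{j\in J}(\chi_j+\mathbf 1_{E_j}\chi_j'),\qquad s_\sigma=c_1h^2(\partial_1^2+\partial_2^2)\Phi_\sigma,$$
where $c_1$ is chosen so that $\|s_\sigma\|_\infty\le\rho/2$.

For $f\in\mathcal F$, the distribution $\nu_f=-(\partial_1^2+\partial_2^2)f$ is a nonnegative measure. We have $\int s_\sigma f=-c_1h^2\int\Phi_\sigma\,d\nu_f\le0$, with equality at $f_\sigma$. By Lemma 1, the distribution $P_\sigma=P[f_\sigma,s_\sigma]$ lies in $\mathcal P_\rho$, and
$$R_{P_\sigma}(f)\ge c_1h^2\int\Phi_\sigma\,d\nu_f+c\|f-f_\sigma\|^2. \tag{5}$$

**Step 2: The curvature is spread out.** We show that there are constants $A,c_2>0$ such that the following holds for all sufficiently small $\gamma$ and $h$. If $R_{P_\sigma}(f)\le\gamma h^2$ for at least one $\sigma$, then
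$$\sum_{j\in J}\min\big(\nu_f(V_j),Ah^d\big)\ge c_2. \tag{6}$$

Let $Y$ be the set of $y\in[\frac14,\frac34]^{d-2}$ within sup-distance $\theta h/2$ of $h\mathbb Z^{d-2}$. Its volume is at least $c$. (For $d=2$ there is a single slice, of volume one.) Let $f^y=f(\cdot,\cdot,y)$ and $\nu^y=-\Delta f^y$, so that $\nu_f=\int\nu^y\,dy$. With $S=[\frac15,\frac45]^2$, inequality (5) gives
$$\int_Y\nu^y(hO\cap S)\,dy\le\gamma/c_1,\qquad\|f-f_0\|\le Ch. \tag{7}$$

Let $z_i$ run over $h\Lambda\cap[\frac14,\frac34]^2$, and put $\mathbb D_i=z_i+h\mathbb D$ and $m_i=\nu^y(z_i+hH)$. If $m_i>Ah^2$, consider the convex function $x\mapsto-f^y(z_i+hx)/m_i$. Either it violates the hypothesis $\Delta\varphi(\mathbb D)\le K$ of Lemma 10, or one of the two conclusions holds. In all three cases,
$$m_i\le\frac{\nu^y(\mathbb D_i)}K+\frac{\nu^y(hO\cap\mathbb D_i)}{c_K}+\frac{\mathrm{MA}_{-f^y}(\mathbb D_i)}{Ac_K}.$$
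The discs $\mathbb D_i$ lie in $S$ and have bounded overlap. Since $f^y$ is bounded and concave, it is $C$-Lipschitz near $S$, so both measures give $S$ mass at most $C$. Hence
$$\sum_{i:\,m_i>Ah^2}m_i\le\frac CK+\frac{C\,\nu^y(hO\cap S)}{c_K}+\frac C{Ac_K}.$$
On the other hand, testing $\nu^y$ against a fixed smooth bump supported in $[\frac13,\frac23]^2$ gives $\sum_im_i\ge c-C\|f^y-f_0^y\|_1$.

Subtract these two bounds, integrate over $Y$ and use (7). Choosing first $K$ large, then $A$ large, then $\gamma$ and $h$ small, we obtain $\int_Y\sum_i\min(m_i,Ah^2)\,dy\ge c_2$. This integral is at most the left side of (6).

**Step 3: Counting.** Fix an $f$ satisfying (6). The set $J$ splits into a bounded number of classes within which the events $E_j$ are independent. One class carries a constant fraction of the sum in (6), and $\Pr(E_j)\ge c$. Chernoff's bound for independent variables in $[0,Ah^d]$ gives a $c_3>0$, not depending on $\gamma$, with
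$$\Pr_\sigma\Big(\sum_{j\in J}\mathbf 1_{E_j}\nu_f(V_j)\le c_3\Big)\le e^{-ch^{-d}} .$$
Take $\gamma\le c_1c_3$. By (5) and Step 2, every $f\in\mathcal F$ has $\Pr_\sigma(R_{P_\sigma}(f)\le\gamma h^2)\le e^{-ch^{-d}}$. Integrating over any prior gives $\mathcal C_\rho(\gamma h^2)\ge ch^{-d}$. ∎

## Appendix C. Proofs for Section 5

### C.1 Proof of Lemma 6

The functions in the definition of $\Omega(t)$ are bounded and have second moment at most $Ct$. Their bracketing entropy at radius $\delta$ is at most $C\delta^{-q}$. Lemma 3.4.2 of van der Vaart and Wellner (1996) gives, for $t\le1$,
$$\mathbf E\,\Omega(t)\le\frac{CJ}{\sqrt n}\Big(1+\frac J{t\sqrt n}\Big),\qquad J=t^{(2-q)/4}.$$
As $\Omega$ is constant on $[1,\infty)$, we get $\mathbf E\,\Omega(t)\le C\sqrt{t\tau_n}$ for all $t\ge\tau_n$. By Talagrand's inequality (Bousquet, 2002), with probability at least $1-e^{-x}$,
$$\Omega(t)\le2\,\mathbf E\,\Omega(t)+C\sqrt{tx/n}+Cx/n .$$
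Taking $x=nt/C_\kappa$ proves the first claim.

Apply it at the levels $2^jt$, $j\ge0$, with $\kappa$ small. With probability at least $1-2e^{-nt/C}$, all $f$ satisfy
$$|(\mathbb P_n-P)L_f|\le\kappa\,(t+2\|f-f^*\|^2)\le\kappa t+R_P(f)/2 .$$
Then $\sup_f[R_P(f)-2\mathbb P_nL_f]\le2\kappa t$, and integrating over $t$ gives the second claim. ∎

### C.2 The Main Construction

Call $(f,\Psi)$ *admissible* if $f\in\mathcal H$, $\Psi\in C_c^\infty((0,1)^d)$, $\Psi\,\partial_1^mf=|\Psi|$ almost everywhere, and $s=(-\partial_1)^m\Psi$ satisfies $\|s\|_\infty\le\rho/2$. In that case every $f'\in\mathcal H$ satisfies
$$\int sf'=\int\Psi\,\partial_1^mf'\le\int|\Psi|=\int sf .$$
So an admissible pair defines a distribution $P[f,s]\in\mathcal P_\rho$ with projection $f$. Write $\beta=n\eta$.

**Lemma 11.** *For every cube $Q\subset[0,1]^d$ there is a $c_Q\in(0,1)$, depending only on $Q,m,d$, with the following property. Let $(f_0,\Psi_0)$ be admissible, with $f_0=1$ and $\Psi_0=0$ on $Q$. Suppose that $\lambda\le c_Q\rho^2$ and $\tau_n\le c_Q\lambda$. Then for every prior there is an admissible pair, equal to $(f_0,\Psi_0)$ outside $Q$, whose distribution satisfies, with probability at least $1-e^{-c_Qn\lambda}$,*
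$$\Pi_n\{f:\|f-f^*\|^2\le c_Q\lambda\}\le e^{-c_Q\beta\lambda}.$$

**Proof.** We use small constants $\kappa,\gamma,c_2,c_Q$, chosen in this order. The notation $o(\cdot)$ refers to the limit $c_Q\to0$.

*Step 1: A smooth wave.* Fix a nonzero $\zeta\in C_c^\infty((0,1)^d)$ with mean zero and with all derivatives of order at most $m$ bounded by 1. Tile $Q$ by cubes of side $H$ with corners $y_i$, where
$$\ell:=H^{2m}\in[4^{-m}c_2\lambda,\ c_2\lambda].$$
Put
$$g=H^m\sum_i\zeta\big((\cdot-y_i)/H\big),\qquad G=\partial_1^mg,\qquad w=\ell\,(-\partial_1)^mG .$$
Then $|G|\le1$ and $\|g\|_\infty+\|w\|_\infty\le C\sqrt\ell$. The number $a=\|G\|^2>0$ does not depend on $H$. Integration by parts and Poincaré's inequality on each cube give
$$\int wg=a\ell,\qquad\|g\|^2\le\pi^{-2m}a\ell\le a\ell/2. \tag{8}$$
The pair $(f_0+g,\Psi_0)$ is admissible. Let $P'$ be its distribution, with density $p'$.

*Step 2: A fine oscillation.* We need functions $u,\omega\in C_c^\infty((0,1)^d)$ such that:

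- $u$ has mean zero, and all its derivatives of order at most $m$ are bounded by 1;
- $0\le\omega\le1$ and $\int\omega\ge1-\kappa$;
- $|\partial_1^mu|=1$ on the support of $\omega$.

To construct them, place $2^{m+1}$ equally spaced disjoint translates of a smooth plateau function of height one in $(0,1)$, with Thue–Morse signs. Their sum is an $(m+1)$-fold difference, so it is orthogonal to all polynomials of degree at most $m$. It is therefore the $m$th derivative of a mean-zero $\phi\in C_c^\infty(0,1)$.

Extend $\phi$ periodically, and let $u(x)=N^{-m}\phi(Nx_1)\chi(x_2,\dots,x_d)$, where $\chi$ is another plateau function and $N$ is a large integer. All derivatives of order at most $m$ other than $\partial_1^mu$ are $O(1/N)$. If the plateaus are wide enough, then $|\partial_1^mu|=1$ on an open set of measure greater than $1-\kappa$. We choose $\omega$ supported in that set.

Tile $Q$ by $D$ cubes of side $h$ with corners $x_j$. Let
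$$u_j=h^mu\big((\cdot-x_j)/h\big),\qquad v_j=\partial_1^mu_j,\qquad\omega_j=\omega\big((\cdot-x_j)/h\big).$$
For $\sigma\in\{-1,1\}^D$, put
$$f_\sigma=f_0+\sum_j\sigma_ju_j,\qquad\Psi_\sigma=\Psi_0+\ell\sum_j\omega_j(\sigma_jv_j+G).$$
Since $|G|\le1$, we have $\Psi_\sigma\partial_1^mf_\sigma=|\Psi_\sigma|$. If $h\le H$, then $|\partial_1^m\Psi_\sigma|\le C_1\ell h^{-m}$ on $Q$, where $C_1$ depends only on $\zeta,u,\omega$. Choose $h$ with
$$2C_1\ell/\rho\le h^m\le2^{m+1}C_1\ell/\rho .$$
Because $\lambda\le c_Q\rho^2$, we have $h^m=o(\sqrt\ell)$, and in particular $h\le H$. So $(f_\sigma,\Psi_\sigma)$ is admissible. Let $P_\sigma$ be its distribution, with density $p_\sigma$. Note that
$$\beta\ell/D\le C\beta\ell\,(\ell/\rho)^{d/m}=C(\ell/\lambda)^{1+d/m}\le Cc_2. \tag{9}$$

*Step 3: Comparing expected log likelihoods.* Let $U$ and $V$ be the balls in $\mathcal H$ of radius $\gamma\sqrt\ell$ around $f_0+g$ and $f_0$. Since $\|f_\sigma-f_0\|\le h^m=o(\sqrt\ell)$, the set $V$ contains the ball of radius $\gamma\sqrt\ell/2$ around every $f_\sigma$.

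Let $b=\int|\Psi_0|\in[0,1/4]$. Since $\int|\Psi_\sigma|=b+O(\ell)$, the formula in Lemma 1(ii) gives, uniformly on $[0,1]^d$,
$$p_\sigma-p'=(-\partial_1)^m(\Psi_\sigma-\Psi_0)-(1-b)g+o(\sqrt\ell).$$

For $f\in U\cup V$, put $y_f=\log(f/f_0)$. Then $\|y_f\|\le C\sqrt\ell$. On $Q$ we have $y_f=\log f$, so $|\partial_1^my_f|\le C_m$ there. We integrate by parts and replace $G\sum_j\omega_j$ by $G$, which changes the result by at most $C_m\kappa\ell$. This yields
$$\Big|\int(p_\sigma-p')y_f-X_\sigma(f)-T(f)\Big|\le C_m\kappa\ell+o(\ell),$$
where
$$X_\sigma(f)=\ell\sum_j\sigma_j\int\omega_jv_j\,\partial_1^my_f,\qquad T(f)=\int\big(w-(1-b)g\big)\,y_f .$$
We have $T(f_0)=0$, and (8) gives $T(f_0+g)\ge a\ell/2-o(\ell)$. Moreover, $T$ is $C\sqrt\ell$-Lipschitz, with $C$ independent of $\kappa$. So for small $\kappa$, $\gamma$ and $c_Q$,
$$\int(p_\sigma-p')y_f-X_\sigma(f)\quad\begin{cases}\ge3a\ell/8,&f\in U,\\ \le a\ell/8,&f\in V.\end{cases} \tag{10}$$

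*Step 4: Comparing posterior odds.* If $\Pi(U)=0$ we choose $P'$, and if $\Pi(V)=0$ we choose any $P_\sigma$. Otherwise define
$$W_\sigma(S)=\int_Se^{\beta\int p_\sigma y_f}\,d\Pi(f),\qquad W'(S)=\int_Se^{\beta\int p'y_f}\,d\Pi(f).$$
Let $\sigma$ be uniformly random. Then $X_\sigma(f)$ is a sum of $D$ independent signs with coefficients at most $C_m\ell/D$ in absolute value. Hence it has mean zero, and $\mathbf E_\sigma e^{\beta X_\sigma(f)}\le e^{C\beta^2\ell^2/D}$.

Apply Jensen's inequality over $f$ for $U$, and over $\sigma$ for $V$. With (10), this gives
$$\mathbf E_\sigma\log\frac{W_\sigma(U)}{W'(U)}\ge\frac{3a\beta\ell}8,\qquad\mathbf E_\sigma\log\frac{W_\sigma(V)}{W'(V)}\le\frac{a\beta\ell}8+\frac{C\beta^2\ell^2}D .$$
By (9), the last term is at most $a\beta\ell/8$ for small $c_2$. So some $\sigma$ satisfies
$$\frac{W_\sigma(V)}{W_\sigma(U)}\cdot\frac{W'(U)}{W'(V)}\le e^{-a\beta\ell/8}.$$
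One of the two factors is at most $e^{-a\beta\ell/16}$. If it is the first, take $P=P_\sigma$. Otherwise take $P=P'$.

The set $U\cup V$ has squared diameter at most $C\ell$. The actual posterior odds of the two sets therefore exceed the chosen factor by at most a multiplicative $e^{\beta\Omega(C\ell)}$. Since $\tau_n=o(\ell)$, Lemma 6 gives $\Omega(C\ell)\le a\ell/32$ with probability at least $1-e^{-cn\ell}$. On that event, the ball of radius $\gamma\sqrt\ell/2$ around the projection of $P$ has posterior mass at most $e^{-a\beta\ell/32}$. ∎

### C.3 Proof of Theorem 7

By Lemma 1, $B^{\rm H}_{n,\eta}\le CB_{n,\eta}$. The assumption on $\rho$ says that $\lambda/\rho^2$ is below a small constant.

*Lower bound.* A draw from the posterior is an estimator, so $B^{\rm H}_{n,\eta}\ge c\tau_n$ by the classical minimax bound. Let $Q=[0,1]^d$. If $\tau_n>c_Q\lambda$, we are done. Otherwise apply Lemma 11 with $(f_0,\Psi_0)=(1,0)$. Since $n\lambda\ge1$ and $\beta\lambda=(\rho/\lambda)^{d/m}\ge1$, it gives $B^{\rm H}_{n,\eta}\ge c\lambda$.

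*Upper bound.* Let $\Pi$ be uniform on an optimal $\delta$-net, where $\delta=\lambda/\rho\le\rho$. Let $g$ be the net point closest to $f^*$. The posterior minimizes $\mathbf E_{f\sim\nu}\mathbb P_nL_f+\mathrm{KL}(\nu\|\Pi)/\beta$ over distributions $\nu$. Hence
$$\mathbf E_{\Pi_n}\mathbb P_nL_f\le\mathbb P_nL_g+\beta^{-1}\log N_2(\delta).$$
By Lemmas 6 and 1,
$$\mathbf E_P\mathbf E_{\Pi_n}R_P\le C\big(\tau_n+\rho\delta+\delta^2+\delta^{-d/m}/\beta\big)\le C(\tau_n+\lambda).\qquad∎$$

### C.4 Proof of Theorem 8

Write $\lambda_n$ for $\lambda$ at sample size $n$. The assumptions imply that
$$\lambda_n\to0,\quad\tau_n/\lambda_n\to0,\quad\delta_n^2/\lambda_n\to0,\quad n\lambda_n\to\infty,\quad n\eta_n\lambda_n\to\infty .$$
Fix infinitely many disjoint closed cubes, and start from $(f_0,\Psi_0)=(1,0)$. At stage $k$, choose a small cube $Q_k$ inside the $k$th of them, and then a large $n_k>n_{k-1}$. Lemma 11 modifies the current pair on $Q_k$. The new pair $(f_k,\Psi_k)$ has a distribution $P_k=P[f_k,s_k]$ with
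$$\mathbf E_{P_k}\Pi_{n_k}\{\|f-f_k\|\le2\delta_{n_k}\}\le1/k .$$

This step changes $f$ by at most $|Q_k|^{1/2}$ in $L_2$. It changes $s$ and $p$ by at most $C|Q_k|$ in $L_1$. We take $Q_k$ so small that these amounts are at most $2^{-k}\min(1,\delta_{n_i})$ and $2^{-k}/n_i$ respectively, for every $i<k$.

The limits $f^*=\lim f_k$ and $s=\lim s_k$ then exist. Passing to the limit shows that $s$ supports $\mathcal H$ at $f^*$ and $\|s\|_\infty\le\rho/2$. Let $P=P[f^*,s]$. We have $\|f^*-f_k\|\le\delta_{n_k}$, and the total variation distance between $P^{n_k}$ and $P_k^{n_k}$ is at most $2^{-k}$. Hence
$$\mathbf E_P\Pi_{n_k}\{\|f-f^*\|\le\delta_{n_k}\}\le1/k+2^{-k}.\qquad∎$$

### C.5 Proof of Theorem 9

Use Step 2 of the proof of Lemma 11 with $Q=[0,1]^d$, $(f_0,\Psi_0)=(1,0)$ and $\kappa=1/4$, and with $G$ replaced by zero. Take $\ell=c_2n^{-m/(m+d)}$. Since $\rho$ is fixed, $h^m\asymp\ell$ and $D\asymp\ell^{-d/m}$. For every $f\in\mathcal H$,
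$$S_{P_\sigma}(f)\ge\frac{3\ell}4-\ell\sum_j\sigma_j\int\omega_jv_j\,\partial_1^mf,\qquad\Big|\int(p_\sigma-1)\log f\Big|\le C\ell. \tag{11}$$
Each integral in the sum is at most $1/D$ in absolute value. Hoeffding's inequality gives $\Pr_\sigma(S_{P_\sigma}(f)\le\ell/4)\le e^{-D/8}$.

Partition $\mathcal H$ into $N\le\exp(C\ell^{-d/(2m)})$ cells of squared diameter at most $\ell$. For $k=0,\dots,n$, let $\Pi^{(k)}$ have $\Pi$-density proportional to $\exp(k\int\log f)$. Let $\nu$ be the sum of the conditional distributions $\Pi^{(k)}(\cdot\mid\text{cell})$, over all $k$ and all cells of positive prior mass. The measure $\nu$ does not depend on $\sigma$. So some $P=P_\sigma$ satisfies
$$\nu\{S_P\le\ell/4\}\le(n+1)Ne^{-D/8}.$$

By Lemma 6, $\Omega(\ell)\le\ell$ with probability at least $1-e^{-cn\ell}$. Work on this event, let $\eta\in(0,1]$ be arbitrary, and put $k=\lfloor n\eta\rfloor$. By (11), the oscillation of $\log(d\Pi_n/d\Pi^{(k)})$ on each cell is at most $Cn\ell+\log3$. Therefore $\Pi_n\le3e^{Cn\ell}\nu$, and
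$$\Pi_n\{S_P\le\ell/4\}\le3(n+1)Ne^{Cn\ell-D/8}.$$
Here $n\ell/D\le Cc_2$ and $\log((n+1)N)=o(D)$ as $n\to\infty$. So the right side is at most $1/2$ for small $c_2$ and large $n$. Since the slack is affine and nonnegative,
$$R_P(\mathbf E_{\Pi_n}f)\ge S_P(\mathbf E_{\Pi_n}f)=\mathbf E_{\Pi_n}S_P\ge\ell/8.\qquad∎$$
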